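\documentclass[11pt,letterpaper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\poly}{poly}
\newcommand{\SMI}{\textbf{SMI}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{On matroid interdiction with a submodular follower: query complexity and a near-optimal greedy algorithm for every leader's matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the interdiction game in which a \textit{leader} blocks an independent set of a matroid $X$ on $n$ elements, and the \textit{follower's} payoff is a monotone submodular function of the surviving elements, given by a value oracle. The model covers every weighted matroid follower, including the partition matroids of Ketkov and Prokopyev. Known bounds for such problems concern particular or worst-case constraints. We determine the query complexity of \textit{every individual} matroid $X$ up to a polynomial. For each fixed non-integer $\rho>1$, the number $Q$ of queries needed for a randomized $\rho$-approximation satisfies $\ln(n+Q)=\Theta(\Lambda_X(\rho)+\ln n)$, where $\Lambda_X(\rho)$ is an explicit max-min quantity. The upper bound is attained, in running time as well, by restarting one randomized greedy algorithm. Moreover, if any algorithm tailored to $X$ achieves any ratio $\rho\ge1$ with $q$ queries, then $\poly(n,\rho,1/\delta)\,(q+2)^{O(1/\delta^2)}$ restarts achieve $(1+\delta)\rho$. We deduce that the best ratio attainable with polynomially many queries on a minor-closed class of leader's matroids is either an integer, up to an arbitrarily small error, or $\Theta(\sqrt{n/\log n})$. Under the Unique Games Conjecture, an integer threshold cannot be improved in polynomial time even for explicitly given partition matroids.
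\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
\subsection{Motivation and background}

In an interdiction game, a \textit{leader} removes some elements of a system, and a \textit{follower} then makes the best use of what is left. Classical models give the leader one budget. Ketkov and Prokopyev~\cite{KP} replace this budget by a matroid. In their \textit{partition matroid interdiction} (PMI) problem, the leader blocks an independent set of a partition matroid $X$, and the follower collects a maximum weight independent set of another partition matroid among the unblocked elements. They prove that PMI is $NP$-hard, and that it is polynomially solvable when either player has a fixed number of capacity constraints.

They also observe that PMI is a problem of minimizing a monotone submodular function under a matroid constraint, and they test a greedy algorithm on it. Against a uniform matroid follower with distinct weights, their algorithm is exact for \textit{every} leader's matroid. Against a follower with two capacity constraints, its approximation ratio is unbounded. They close by asking for approximation algorithms that draw on submodularity and monotonicity.

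We determine how far these two properties can take the leader. The follower is treated as a black box that reports its optimal payoff under any proposed attack, and this payoff is assumed to be monotone and submodular. The leader knows its own matroid $X$. Given $X$ and a target ratio $\rho$, how many calls to the follower are needed, and which algorithm should make them?

A worst-case bound over all matroids does not answer this question. If the leader may block one element in each of $n/2$ disjoint pairs, then a $2$-approximation is easy~\cite{IN}. Under a single cardinality constraint, polynomially many queries may not yield any ratio $o(\sqrt{n/\log n})$~\cite{SF}. We identify the feature of $X$ that accounts for this difference.

\subsection{Related literature}

\textbf{Matroid interdiction.} Most studies assume a single budget. Joret and Vetta~\cite{JV} investigate the cost of reducing the rank of a matroid. Chestnut and Zenklusen~\cite{CZ} give pseudoapproximations, which may exceed the budget, for weighted matroid followers. Weninger and Fukasawa~\cite{WF} develop exact methods for interdicting minimum weight bases. Several budgets are considered in~\cite{CWZ,FLMS} for knapsack and other packing followers. The model closest to ours is that of~\cite{KP}.

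\textbf{Constrained submodular minimization.} For a cardinality constraint, Svitkina and Fleischer~\cite{SF} prove an $\Omega(\sqrt{n/\log n})$ lower bound and give a bicriteria algorithm with a ratio of the same order. The ellipsoidal approximation of Goemans et al.~\cite{GHIM} yields ratio $O(\sqrt n\log n)$ under any matroid constraint. Goel et al.~\cite{GKTW} and Iwata and Nagano~\cite{IN} treat specific problems, such as vertex cover and spanning tree. Further guarantees depend on the sparsity of the constraints~\cite{Kam,KY} or on the curvature of the objective~\cite{IJB}. The symmetry gap method~\cite{EVW} gives general lower bounds, but these hold for blown-up copies of an instance. We are not aware of earlier matching bounds for an arbitrary prescribed matroid.

\textbf{Sources of our techniques.} Our hard followers are weighted versions of the planted functions of~\cite{GHIM,SF}. We place them in an arbitrary matroid using the rounding theorem of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}. Drawing an element of a violated constraint with a cost-dependent probability goes back to Pitt~\cite{Pitt}; see also~\cite{KY}. Kulik and Shachnai~\cite{KS} and Esmer and Kulik~\cite{EK} repeat such sampling and use large deviations to trade time for accuracy in vertex deletion problems. Esmer et al.~\cite{EKMNS} prove that a related sampling scheme is optimal in a different oracle model. Our contribution is a sampling rule that can be continued until its own data describe a hard instance on the given matroid.

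\subsection{Our approach and contributions}

Let $Q_X(\rho)$ be the least number of queries with which a randomized algorithm, designed for the single matroid $X$, finds a $\rho$-approximation with probability $2/3$ against every monotone submodular follower. We relate it to the quantity $\Lambda_X$ defined in~\eqref{eq:Lambda} below.

\begin{itemize}
\item For every matroid $X$, every $\alpha>1$ and every $\varepsilon\in(0,1]$, ratio $(1-\varepsilon)\alpha$ requires at least $\frac23e^{\varepsilon\Lambda_X(\alpha)/\alpha}-1$ queries (Theorem~\ref{thm:lower}). A randomized greedy algorithm with restarts achieves ratio $(1+\varepsilon)\alpha$ in time $\poly(n,\alpha,1/\varepsilon)\,e^{4\Lambda_X(\alpha)/(\varepsilon\alpha)}$ (Theorem~\ref{thm:upper}).

\item Hence, on each matroid, this one algorithm matches every other algorithm up to a factor $1+\delta$ in the ratio and an overhead that is polynomial for fixed $\delta$ (Corollary~\ref{cor:optimal}). The competitor may use unlimited computation. For $k$ matroids and $m$ budgets, the same holds for the number of queries, with a loss of $O(k+\log(m+1))$ in the ratio (Theorem~\ref{thm:several}).

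\item For fixed non-integer ratios, no loss in the ratio is needed. Furthermore, any two fixed ratios strictly between the same consecutive integers have polynomially related complexity on every matroid (Theorem~\ref{thm:main}).

\item The approximation threshold of every minor-closed class of leader's matroids is an integer $d^*$ or has order $\sqrt{n/\log n}$. If $2\le d^*<\infty$, then the class contains partition matroids for which explicit PMI is hard to approximate within $d^*-\varepsilon$ under the Unique Games Conjecture (Theorem~\ref{thm:classes}).
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Leader's matroids & Ratio & Number $Q$ of queries\\ \hline
any single matroid $X$ & fixed non-integer $\rho>1$ & $\ln(n+Q)=\Theta(\Lambda_X(\rho)+\ln n)$\\
minor-closed class, $d^*<\infty$ & $d^*+\varepsilon$ & polynomial\\
minor-closed class, $2\le d^*<\infty$ & $d^*-\varepsilon$ & $2^{\Omega(n)}$\\
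minor-closed class, $d^*=\infty$ & $O(\sqrt{n/\log n})$ & polynomial\\
minor-closed class, $d^*=\infty$ & $o(\sqrt{n/\log n})$ & superpolynomial
\end{tabular}
\caption{Randomized query complexity against monotone submodular followers. All upper bounds also hold for the running time.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} summarizes the classification. The results for one leader's matroid have counterparts for unit-weight matroid followers, with a simpler parameter $\Lambda^u_X$. Weighted matroid followers lie between the two cases, and the two parameters differ by a factor of at most $1+\ln n$. Apart from the statement on explicit PMI, our lower bounds concern oracle access only.

The upper and lower bounds come from the same construction. The algorithm converts the current marginal payoffs into a vector $\bp$ and asks whether $\bp$ is the vector of survival probabilities of some randomized attack. If it is not, a violated matroid inequality yields a favorable bet on an element that survives the optimal attack. If it is, then $\bp$ could be used to hide an optimal attack from every algorithm. The cost of finishing is therefore bounded by the parameter that appears in the lower bound.

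Section~\ref{sec:general} formulates the problem and proves the lower bound. Section~\ref{sec:greedy} develops the algorithm. Section~\ref{sec:thresholds} derives the thresholds, and Section~\ref{sec:conclusion} concludes. Two auxiliary proofs are given in the Appendix.

\textbf{Notation.} The ground set is $N=\{1,\dots,n\}$ with $n\ge2$. We write $w(S)=\sum_{i\in S}w_i$ and $\ln^+x=\max\{0,\ln x\}$, with $\ln^+(1/0)=\infty$. The rank function of $X$ is $r_X$, and its dual is $X^*$. Other matroid terminology follows~\cite{Oxley}. In running times, an oracle call, an arithmetic operation on reals, an evaluation of the exponential function and a draw of a uniform random number each count as one step.

\section{General case: problem formulation and its complexity}\label{sec:general}
\subsection{Problem formulation}

Let $\cS=\{N\setminus I: I\text{ is independent in }X\}$ be the family of possible surviving sets. These are the spanning sets of $X^*$. A \textit{submodular follower} is a non-decreasing submodular function $g:2^N\to\mathbb R_+$ with $g(\emptyset)=0$, where $g(S)$ is the payoff when exactly $S$ survives. The leader solves
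\[
[\SMI]:\qquad z^*=\min_{S\in\cS}g(S).
\]
A set $S\in\cS$ is a \textit{$\rho$-approximation} if $g(S)\le\rho z^*$. A \textit{query} returns $g(S)$ for a chosen set $S\subseteq N$.

If the follower selects a maximum weight independent subset of $S$ in a matroid with nonnegative weights, then $g$ is a weighted rank function, which is submodular~\cite{Schrijver}. A \textit{unit-weight matroid follower} is one for which $g$ is a matroid rank function. We define $Q^u_X(\rho)$ in the same way as $Q_X(\rho)$, but for these followers only.

The \textit{nullity} of $U\subseteq N$ is
\[
\nu(U)=|U|-r_X(U)=\min_{S\in\cS}|S\cap U|.
\]
It is non-decreasing and supermodular, and it grows by at most one when an element is added. The matroid $M_U=(X|U)^*$ has rank $\nu(U)$, and the set $U\setminus W$ has rank $\nu(U)-\nu(W)$ in it for every $W\subseteq U$.

Let $P$ be the convex hull of the incidence vectors of the sets in $\cS$. Its points are the vectors of survival probabilities of randomized attacks. We use three known facts.

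\begin{itemize}
\item[\textbf{F1.}] (Edmonds; see~\cite{Schrijver}.) $P=\{\bp\in[0,1]^n: p(U)\ge\nu(U)\text{ for all }U\subseteq N\}$.

\item[\textbf{F2.}] (Edmonds and Fulkerson; see~\cite{Schrijver}.) Matroids on a set $U$ with rank functions $r_1,\dots,r_k$ have pairwise disjoint bases if and only if $|W|\ge\sum_j\big(r_j(U)-r_j(U\setminus W)\big)$ for all $W\subseteq U$.

\item[\textbf{F3.}] (Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}.) For every $\bp\in P$ there is a random set $B\in\cS$ with $\Pr[J\subseteq B]\le\prod_{i\in J}p_i$ for all $J\subseteq N$.
\end{itemize}
Fact F3 is proved in~\cite{CVZ} for points of a base polytope. It applies here because every $\bp\in P$ dominates a point of the base polytope of $X^*$.

\subsection{The complexity parameter}

For $\alpha>1$, define
\begin{equation}\label{eq:Lambda}
\Lambda_X(\alpha)=\max_{\bp\in P}\ \min_{S\in\cS}\ \sum_{i\in S}\ln^+\frac1{\alpha p_i}.
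\end{equation}
This quantity is large when there is a randomized attack under which every feasible surviving set contains many unlikely elements. By Carath\'eodory's theorem, each $\bp\in P$ is at least $1/(n+1)$ on some $S\in\cS$. Thus the inner minimum is finite and continuous, the maximum is attained, and
\begin{equation}\label{eq:crude}
0\le\Lambda_X(\alpha)\le n\ln(n+1)\le n^2.
\end{equation}

For $\sigma\ge1$, call a set $U\subseteq N$ \textit{$\sigma$-strong} if $|W|\ge\sigma\nu(W)$ for all $W\subseteq U$. By F1, this is equivalent to saying that the vector equal to $1/\sigma$ on $U$ and to $1$ elsewhere lies in $P$. Restricting~\eqref{eq:Lambda} to such vectors gives
\[
\Lambda^u_X(\alpha)=\max\Big\{\nu(U)\ln\frac\sigma\alpha:\ \sigma\ge\alpha,\ U\text{ is $\sigma$-strong}\Big\}\le\Lambda_X(\alpha).
\]

\begin{lemma}\label{lem:layers}
Let $\bp\in P$ and $U_t=\{i:p_i<e^{-t}/\alpha\}$ for $t\ge0$. Then $U_t$ is $\alpha e^t$-strong, and
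\begin{equation}\label{eq:layers}
\min_{S\in\cS}\sum_{i\in S}\ln^+\frac1{\alpha p_i}=\int_0^\infty\nu(U_t)\,dt.
\end{equation}
Moreover, $\Lambda_X(\alpha)\le(1+\ln n)\Lambda^u_X(\alpha)$ and $\Lambda_X(\alpha)\le r_X(N)/(\alpha-1)$.
\end{lemma}
\begin{proof}
For $W\subseteq U_t$, F1 gives $\nu(W)\le p(W)\le e^{-t}|W|/\alpha$. The sum in~\eqref{eq:layers} equals $\int_0^\infty|S\cap U_t|\,dt$, and $|S\cap U_t|\ge\nu(U_t)$. The sets $U_t$ form a finite chain, so some independent set of $X$ contains a basis of each of them. Its complement attains equality for all $t$.

Now let $\bp$ attain~\eqref{eq:Lambda}. Since $t\,\nu(U_t)\le\Lambda^u_X(\alpha)$, the set of $t$ with $\nu(U_t)\ge j$ has measure at most $\Lambda^u_X(\alpha)/j$. Summing over $j=1,\dots,n$ gives the first bound. For the second, $\alpha e^t\nu(U_t)\le|U_t|\le\nu(U_t)+r_X(N)$. Hence $\nu(U_t)\le e^{-t}r_X(N)/(\alpha-1)$, and we integrate.
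\end{proof}

Both the lower bound and the algorithm use the function
\[
\varphi(u)=\frac{e^u-1}{e^{\alpha u}-1},\qquad u>0.
\]
It is the break-even probability of a bet: a $0$--$1$ variable $\xi$ with mean $\varphi(u)$ satisfies $\E\,e^{u(\alpha\xi-1)}=1$. We need the estimates
\begin{equation}\label{eq:phi}
\frac1\alpha\,e^{-(\alpha-1)u}\ \le\ \varphi(u)\ \le\ \frac1\alpha\,e^{-(\alpha-1)u/2}.
\end{equation}
They follow from the identities
\[
\varphi(u)=e^{-(\alpha-1)u}\,\frac{1-e^{-u}}{1-e^{-\alpha u}}=e^{-(\alpha-1)u/2}\,\frac{\sinh(u/2)}{\sinh(\alpha u/2)},
\]
because $1-e^{-\alpha u}\le\alpha(1-e^{-u})$ by concavity and $\sinh(\alpha u/2)\ge\alpha\sinh(u/2)$ by convexity.

\subsection{Proof of the lower bound}

We hide a random surviving set $B$ on which the follower's payoff is small. The next lemma shows that a fixed query is unlikely to detect it.

\begin{lemma}\label{lem:hide}
Let $\alpha>1$, $\varepsilon>0$, $\Lambda>0$, $\tau=(1+\varepsilon)\Lambda/\alpha$ and $\mathbf w\in\mathbb R^n_+$. Suppose that a random set $B\subseteq N$ satisfies
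\begin{equation}\label{eq:spread}
\Pr[J\subseteq B]\le\prod_{i\in J}\frac{e^{-w_i}}\alpha\qquad\text{for all }J\subseteq\{i:w_i>0\}.
\end{equation}
Then, for every fixed $S\subseteq N$, the event
\begin{equation}\label{eq:event}
w(S\cap B)>\tau\quad\text{and}\quad w(S\setminus B)<\Lambda-\tau
\end{equation}
has probability at most $e^{-\varepsilon\Lambda/\alpha}$.
\end{lemma}
\begin{proof}
We may assume that $w_i>0$ on $S$. Let $u_i=w_i/(\alpha-1)$, let $\xi_i$ be the indicator of $i\in B$, and put
\[
D=\sum_{i\in S}u_i(\alpha\xi_i-1)=w(S\cap B)-\frac{w(S\setminus B)}{\alpha-1}.
\]
By~\eqref{eq:phi} and~\eqref{eq:spread}, $\E\prod_{i\in J}\xi_i\le\prod_{i\in J}\varphi(u_i)$ for all $J\subseteq S$. The first product below expands into monomials in the $\xi_i$ with nonnegative coefficients. Therefore,
\[
\E\,e^D=\E\prod_{i\in S}e^{-u_i}\big(1+\xi_i(e^{\alpha u_i}-1)\big)\le\prod_{i\in S}e^{-u_i}\big(1+\varphi(u_i)(e^{\alpha u_i}-1)\big)=1.
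\]
On the event~\eqref{eq:event}, we have $D>(\alpha\tau-\Lambda)/(\alpha-1)\ge\varepsilon\Lambda/\alpha$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $X$ be a matroid, $\alpha>1$ and $\varepsilon\in(0,1]$. For every randomized algorithm that knows $X$ and makes at most $q$ queries, there is a submodular follower for which it returns a $(1-\varepsilon)\alpha$-approximation with probability at most
\[
(q+1)\exp\big(-\varepsilon\Lambda_X(\alpha)/\alpha\big).
\]
The same holds for unit-weight matroid followers with $\Lambda^u_X$ in place of $\Lambda_X$. In that case the follower's matroid can be taken to be laminar, with at most three capacity constraints.
\end{theorem}
\begin{proof}
Let $\Lambda=\Lambda_X(\alpha)$, which we may assume to be positive, and let $\bp$ attain~\eqref{eq:Lambda}. Put $w_i=\min\{\Lambda,\ln^+(1/(\alpha p_i))\}$. Then $w(S)\ge\Lambda$ for every $S\in\cS$, and $p_i\le e^{-w_i}/\alpha$ whenever $w_i>0$. Hence the random set $B\in\cS$ of F3 satisfies~\eqref{eq:spread}. With $\tau=(1+\varepsilon)\Lambda/\alpha$, define
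\[
g_0(S)=\min\{\Lambda,w(S)\},\qquad g_B(S)=\min\big\{\Lambda,\ w(S\setminus B)+\min\{\tau,w(S\cap B)\}\big\}.
\]
Both are submodular followers, since sums and truncations preserve monotone submodularity. They can differ at $S$ only if~\eqref{eq:event} holds.

Fix the random choices of the algorithm and run it on $g_0$. Its queries and its output form a list of at most $q+1$ sets that does not depend on $B$. By Lemma~\ref{lem:hide}, the functions $g_B$ and $g_0$ agree on the whole list except with probability at most $(q+1)e^{-\varepsilon\Lambda/\alpha}$. When they agree, the run on $g_B$ returns the same set $S\in\cS$, and
\[
g_B(S)=\Lambda>(1-\varepsilon)\alpha\tau\ge(1-\varepsilon)\alpha\,g_B(B).
\]
So the algorithm fails on $g_B$. Averaging over its random choices and then fixing a suitable $B$ proves the first claim.

For the second claim, let $\Lambda=\Lambda^u_X(\alpha)=\lambda\nu(U)>0$, where $U$ is $\sigma$-strong and $\lambda=\ln(\sigma/\alpha)$. Let $p_i=1/\sigma$ and $w_i=\lambda$ on $U$, and let $p_i=1$ and $w_i=0$ elsewhere. Again F3 gives a random $B\in\cS$ satisfying~\eqref{eq:spread}. Put $f=\lfloor(1+\varepsilon)\nu(U)/\alpha\rfloor$ and $g_0(S)=\min\{\nu(U),|S\cap U|\}$, and let
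\[
g_B(S)=\min\big\{\nu(U),\ |(S\cap U)\setminus B|+\min\{f,|S\cap U\cap B|\}\big\}.
\]
This is the rank function of the laminar matroid with capacities $f$ on $U\cap B$, $\nu(U)$ on $U$ and $0$ on $N\setminus U$. The function $g_0$ is also a rank function.

If $g_B(S)\ne g_0(S)$, then $|S\cap U\cap B|\ge f+1$ and $|(S\cap U)\setminus B|\le\nu(U)-(f+1)$. Since $\lambda(f+1)>(1+\varepsilon)\Lambda/\alpha$, this implies~\eqref{eq:event}. Finally, every $S\in\cS$ has $g_0(S)=\nu(U)>(1-\varepsilon)\alpha f\ge(1-\varepsilon)\alpha\,g_B(B)$. The argument of the first part now applies.
\end{proof}

\section{A greedy algorithm for every matroid}\label{sec:greedy}
\subsection{Randomized greedy algorithm}

The greedy algorithm of~\cite{KP} chooses elements to block. Algorithm~\ref{alg} instead grows a set $A$ of elements whose cost the leader is prepared to pay. Each new element is drawn from a violated inequality of $P$, with a preference for small marginal payoffs. When no inequality is violated, the algorithm minimizes the current linear estimate of the payoff.

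\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{an independence oracle for $X$, a value oracle for $g$, $\alpha>1$ and $\varepsilon\in(0,1]$.}
\KwOut{a surviving set $S\in\cS$.}
$\bar z\leftarrow\min_{S\in\cS}\sum_{i\in S}g(\{i\})$; if $\bar z=0$, then return a minimizer\;
draw $j$ uniformly from $\{0,\dots,L\}$, where $L=\lceil\log_2(3n^3/\varepsilon)\rceil$\;
$\eta\leftarrow2^j/(\alpha\bar z)$, \ $\theta\leftarrow\eta/(\alpha-1)$, \ $A\leftarrow\emptyset$\;
\While{\textup{true}}{
$c_i\leftarrow g(A\cup\{i\})-g(A)$ for $i\in N$, \ $N_+\leftarrow\{i:c_i>0\}$\;
$p_i\leftarrow\varphi(\theta c_i)$ for $i\in N_+$, \ $p_i\leftarrow1$ for $i\notin N_+$\;
find $U\in\argmin\{p(W)-\nu(W):W\subseteq N_+\}$\;
\lIf{$p(U)\ge\nu(U)$}{\Return $S\in\argmin\{c(S'):S'\in\cS\}$}
draw $i\in U$ with probability proportional to $\pi_i=e^{\theta c_i}/(e^{\alpha\theta c_i}-1)$\;
$A\leftarrow A\cup\{i\}$\;
}
\caption{A randomized greedy algorithm for [\SMI].}
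\label{alg}
\end{algorithm}

Each draw adds a new element to $A$, so there are at most $n$ draws. Linear minimization over $\cS$ is a maximum weight independent set problem in $X$. The set $U$ is found by unconstrained submodular minimization, which takes strongly polynomial time~\cite{Schrijver} and makes no queries to $g$. Thus one run takes polynomial time and makes $O(n^2)$ queries. The algorithm does not use the value of $\Lambda_X(\alpha)$.

\begin{theorem}\label{thm:upper}
For every matroid $X$ and every submodular follower, Algorithm~\ref{alg} returns a $(1+\varepsilon)\alpha$-approximation with probability at least
\[
\frac{\varepsilon}{15\alpha(L+1)}\,\exp\Big(-\frac{4\Lambda_X(\alpha)}{\varepsilon\alpha}\Big).
\]
For unit-weight matroid followers, the bound holds with $\Lambda^u_X$ in place of $\Lambda_X$.
\end{theorem}
\begin{proof}
Let $S^*$ be optimal and $\Lambda=\Lambda_X(\alpha)$. Subadditivity and monotonicity give $z^*\le\bar z\le nz^*$. If $\bar z=0$, the output is optimal, so assume that $z^*>0$. We first analyze a run with a fixed $\eta$.

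\textit{Step 1: the cost of $A$.} Say that an element \textit{pays} its marginal value $c_i$ at the time it is drawn. The total payment is $g(A)$. Let $h$ be the total paid by elements of $S^*$. By submodularity, such an element pays at most its marginal value with respect to the current set $A\cap S^*$. Hence $h\le g(A\cap S^*)\le z^*$. As also $h\le g(A)$, the potential
\[
Z=\exp\big(\theta(\alpha h-g(A))\big)
\]
always satisfies $Z\le e^{\theta(\alpha-1)z^*}=e^{\eta z^*}$. Initially $Z=1$.

Consider a draw from $U$. Write $u_i=\theta c_i$, and let $\xi_i$ be the indicator of $i\in S^*$. Drawing $i$ multiplies $Z$ by $e^{u_i(\alpha\xi_i-1)}$. The weights $\pi_i$ are chosen so that
\begin{equation}\label{eq:drift}
\pi_i\big(e^{u_i(\alpha\xi_i-1)}-1\big)=\pi_ie^{-u_i}\big(\xi_i(e^{\alpha u_i}-1)-(e^{u_i}-1)\big)=\xi_i-p_i.
\end{equation}
Thus, conditionally on the past, the expected multiplier is
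\[
1+\frac{|U\cap S^*|-p(U)}{\pi(U)}\ \ge\ 1+\frac{\nu(U)-p(U)}{\pi(U)}\ >\ 1.
\]
The number of draws is bounded, so the final potential satisfies $\E Z\ge1$. With $\gamma=\varepsilon/\alpha$, this gives $1\le e^{-\gamma}+e^{\eta z^*}\Pr[Z\ge e^{-\gamma}]$. We have $1-e^{-\gamma}\ge\gamma/2$. Also, $Z\ge e^{-\gamma}$ implies $g(A)\le\alpha h+\gamma/\theta\le\alpha z^*+\varepsilon/\eta$. Therefore,
\begin{equation}\label{eq:step1}
\Pr\big[g(A)\le\alpha z^*+\varepsilon/\eta\big]\ \ge\ \frac{\varepsilon}{2\alpha}\,e^{-\eta z^*}.
\end{equation}

\textit{Step 2: the cost of finishing.} At termination, $p(W)\ge\nu(W)$ for all $W\subseteq N_+$. The remaining coordinates of $\bp$ equal $1$, so the inequality holds for all $W\subseteq N$. By F1, $\bp\in P$. The upper estimate in~\eqref{eq:phi} gives $\ln^+(1/(\alpha p_i))\ge\eta c_i/2$ for all $i$. By~\eqref{eq:Lambda}, the returned set satisfies $c(S)\le2\Lambda/\eta$. Consequently,
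\begin{equation}\label{eq:step2}
g(S)\le g(A\cup S)\le g(A)+c(S)\le g(A)+2\Lambda/\eta.
\end{equation}

\textit{Step 3: the choice of $\eta$.} Let $\eta^*=(2\Lambda+\varepsilon)/(\varepsilon\alpha z^*)$. By~\eqref{eq:crude} and $z^*\le\bar z\le nz^*$,
\[
\frac1{\alpha\bar z}\le\eta^*\le\frac{3n^3}{\varepsilon\alpha\bar z}.
\]
Hence $\eta\in[\eta^*,2\eta^*]$ with probability at least $1/(L+1)$. For such $\eta$, the event in~\eqref{eq:step1} together with~\eqref{eq:step2} gives $g(S)\le(1+\varepsilon)\alpha z^*$. Moreover, $\eta z^*\le4\Lambda/(\varepsilon\alpha)+2$. Since $2e^2<15$, the stated bound follows.

For a unit-weight matroid follower, $c_i=1$ on $N_+$. At termination, $c(S)=\nu(N_+)$, and $N_+$ is $\sigma$-strong for $\sigma=1/\varphi(\theta)\ge\alpha e^{\eta/2}$. Thus $c(S)\le2\Lambda^u_X(\alpha)/\eta$, and Step~3 applies with $\Lambda=\Lambda^u_X(\alpha)$.
\end{proof}

\subsection{Comparison with an arbitrary algorithm}

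By \textit{restarting} Algorithm~\ref{alg} we mean running it independently several times and keeping the best output. Combining the two theorems eliminates $\Lambda_X$.

\begin{corollary}\label{cor:optimal}
Let $X$ be a matroid, $\rho\ge1$ and $\delta\in(0,1]$. With $\varepsilon=\delta/3$ and $\alpha=\rho/(1-\varepsilon)$, restarting Algorithm~\ref{alg}
\[
O\big(\rho\,\delta^{-1}\log(n/\delta)\big)\cdot\big(2Q_X(\rho)+2\big)^{36/\delta^2}
\]
times yields a $(1+\delta)\rho$-approximation with probability at least $2/3$ for every submodular follower. The same holds for unit-weight matroid followers with $Q^u_X$ in place of $Q_X$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives $e^{\varepsilon\Lambda_X(\alpha)/\alpha}\le\frac32(Q_X(\rho)+1)$. Raising this to the power $4/\varepsilon^2=36/\delta^2$ bounds the exponential term in Theorem~\ref{thm:upper}. If one run succeeds with probability $s$, then $\lceil2/s\rceil$ runs succeed with probability at least $2/3$. Finally, $(1+\varepsilon)\alpha=\rho(3+\delta)/(3-\delta)\le(1+\delta)\rho$. The unit-weight case is identical.
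\end{proof}

\subsection{Several matroids and budgets}

Suppose now that an attack $I$ must be independent in each of $k$ matroids and satisfy $m$ budget constraints $a(I)\le b$ with nonnegative data, where $k+m\ge1$. Define $\cS$, $P$ and $\Lambda(\alpha)$ as before. The family $\cS$ is still closed under taking supersets, and~\eqref{eq:crude} still holds. Let $\kappa=k$ if $m=0$, and $\kappa=k+8+4\ln m$ otherwise. The following replaces F3.

\begin{proposition}\label{prop:rounding}
For every $\bp\in P$ there is a random set $B\in\cS$ with $\Pr[J\subseteq B]\le\prod_{i\in J}(\kappa p_i)$ for all $J\subseteq N$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

We modify Algorithm~\ref{alg} so that it stops when $\bp\in P$. If $\bp\notin P$, then $\bp\notin P+\mathbb R^n_+$, because $P$ is closed upwards within $[0,1]^n$. Hence some $\mathbf y\ge\mathbf 0$ satisfies $\mathbf y^\top\bp<\min_{S\in\cS}y(S)$. Setting $y_i=0$ for $i\notin N_+$ preserves this inequality, since $p_i=1$ there. The algorithm then draws $i\in N_+$ with probability proportional to $y_i\pi_i$. Separation and linear optimization over $P$ may now be intractable, so we count queries only.

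\begin{theorem}\label{thm:several}
Let $\rho\ge1$ and $\delta\in(0,1]$. Suppose that, for the given constraints, some algorithm with $q$ queries finds a $\rho$-approximation with probability $2/3$ for every submodular follower. Then restarting the modified algorithm finds a $(1+\delta)\kappa\rho$-approximation with probability $2/3$ using $\poly(n,\kappa\rho,1/\delta)\,(2q+2)^{36/\delta^2}$ queries.
\end{theorem}
\begin{proof}
By~\eqref{eq:drift}, the expected multiplier of $Z$ exceeds $1$ by a positive multiple of $y(S^*)-\mathbf y^\top\bp>0$. Hence the probability bound of Theorem~\ref{thm:upper} holds for the modified algorithm, with the same proof.

Let $\varepsilon=\delta/3$, $\alpha'=\rho/(1-\varepsilon)$, $\alpha=\kappa\alpha'$ and $\Lambda=\Lambda(\alpha)$. Define $\bp$ and $\mathbf w$ from $\Lambda(\alpha)$ as in the proof of Theorem~\ref{thm:lower}. The set $B$ of Proposition~\ref{prop:rounding} satisfies~\eqref{eq:spread} with $\alpha'$ in place of $\alpha$. The rest of that proof, applied with $\alpha'$, gives $e^{\varepsilon\Lambda/\alpha'}\le\frac32(q+1)$. Since $\alpha\ge\alpha'$, we conclude as in Corollary~\ref{cor:optimal}.
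\end{proof}

\section{Polynomially approximable cases}\label{sec:thresholds}
\subsection{Integer thresholds}

We return to a single matroid $X$. For an integer $d\ge1$, let
\[
R_d(X)=\max\{\nu(U):U\text{ is $d$-strong}\}.
\]
By F2, this is the largest rank of a matroid $M_U$ that has $d$ disjoint bases. The next lemma shows that fractional strength can be rounded up at the cost of a constant fraction of the rank.

\begin{lemma}\label{lem:roundup}
Let $d\ge1$ be an integer and $d<\alpha<d+1$. If $U$ is $\alpha$-strong, then $R_{d+1}(X)\ge(\alpha-d)\nu(U)$.
\end{lemma}
\begin{proof}
Let $s=\lceil(\alpha-d)\nu(U)\rceil\le\nu(U)$. For $W\subseteq U$, the integer $|W|-d\nu(W)$ is nonnegative and satisfies
\[
|W|-d\nu(W)\ge(\alpha-d)\nu(W)\ge(\alpha-d)\nu(U)-\big(\nu(U)-\nu(W)\big).
\]
Hence $|W|\ge d\nu(W)+\max\{0,s-\nu(U)+\nu(W)\}$. This is condition F2 for $d$ copies of $M_U$ and the truncation of $M_U$ to rank $s$. So $M_U$ has bases $B_1,\dots,B_d$ and an independent set $I$ of size $s$, all pairwise disjoint. Choose $C\subseteq B_1$ such that $I\cup C$ is a basis. The matroid $M_U/C=M_{U\setminus C}$ has rank $s$, and $I,\ B_1\setminus C,\ B_2,\dots,B_d$ are $d+1$ disjoint spanning sets in it.
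\end{proof}

\begin{proposition}\label{prop:flat}
Let $d\ge1$ be an integer and $d<\alpha\le\alpha'<d+1$. Then
\begin{equation}\label{eq:sandwich}
R_{d+1}(X)\ln\frac{d+1}\alpha\ \le\ \Lambda^u_X(\alpha)\ \le\ \Lambda_X(\alpha)\ \le\ \frac{R_{d+1}(X)\ln n}{\alpha-d}
\end{equation}
and
\begin{equation}\label{eq:flat}
\Lambda_X(\alpha')\ \le\ \Lambda_X(\alpha)\ \le\ \Big(1+\frac{\ln(\alpha'/\alpha)}{(\alpha-d)\ln((d+1)/\alpha')}\Big)\Lambda_X(\alpha').
\end{equation}
Inequalities~\eqref{eq:flat} also hold for $\Lambda^u_X$.
\end{proposition}
\begin{proof}
The first two inequalities in~\eqref{eq:sandwich} and the first in~\eqref{eq:flat} follow from the definitions. Let $\bp$ attain $\Lambda_X(\alpha)$, and let $U_t$ be as in Lemma~\ref{lem:layers}. Lemma~\ref{lem:roundup} gives $\nu(U_t)\le R_{d+1}(X)/(\alpha-d)$ for all $t\ge0$. Also, $\nu(U_t)=0$ for $t\ge\ln n$, because $\alpha e^t\nu(U_t)\le n$. Now~\eqref{eq:layers} gives the last inequality in~\eqref{eq:sandwich}.

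Next, split the integral in~\eqref{eq:layers} at $t_0=\ln(\alpha'/\alpha)$. By Lemma~\ref{lem:layers} applied with $\alpha'$, the part beyond $t_0$ is at most $\Lambda_X(\alpha')$. Hence
\[
\Lambda_X(\alpha)\le\Lambda_X(\alpha')+t_0R_{d+1}(X)/(\alpha-d).
\]
The same inequality holds for $\Lambda^u_X$, by Lemma~\ref{lem:roundup} and the identity $\nu(U)\ln(\sigma/\alpha)=\nu(U)\ln(\sigma/\alpha')+t_0\nu(U)$. It remains to bound $R_{d+1}(X)$ by the first inequality in~\eqref{eq:sandwich} with $\alpha'$.
\end{proof}

We can now remove the loss in the ratio.

\begin{theorem}\label{thm:main}
Fix a non-integer $\rho>1$. For every matroid $X$,
\[
\ln\big(n+Q_X(\rho)\big)=\Theta\big(\Lambda_X(\rho)+\ln n\big),
\]
with constants that depend only on $\rho$. Restarting Algorithm~\ref{alg} gives a $\rho$-approximation with probability $2/3$ in time $(n+Q_X(\rho))^{O(1)}$. If $\rho'$ is another fixed non-integer with $\lfloor\rho'\rfloor=\lfloor\rho\rfloor$, then $n+Q_X(\rho)$ and $n+Q_X(\rho')$ are bounded by fixed powers of each other. All three statements hold for unit-weight matroid followers with $Q^u_X$ and $\Lambda^u_X$.
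\end{theorem}
\begin{proof}
Let $d=\lfloor\rho\rfloor$. Choose $\varepsilon\in(0,1)$ such that $\alpha=\rho/(1+\varepsilon)$ and $\alpha'=\rho/(1-\varepsilon)$ lie in $(d,d+1)$. By~\eqref{eq:flat}, the values of $\Lambda_X$ at $\alpha$, $\alpha'$, $\rho$ and $\rho'$ are within constant factors of each other. Theorem~\ref{thm:lower} with $\alpha'$ gives $Q_X(\rho)+1\ge\frac23e^{\Omega(\Lambda_X(\rho))}$. Theorem~\ref{thm:upper} with $\alpha$ gives a $\rho$-approximation in time $n^{O(1)}e^{O(\Lambda_X(\rho))}$. These two bounds imply all three statements. The unit-weight case is identical.
\end{proof}

\begin{example}
Let $X$ be a partition matroid with groups $L_k$ and capacities $l_k\le|L_k|$, as in~\cite{KP}. A set is $(d+1)$-strong exactly when it has at most $l_k+l_k/d$ elements in each $L_k$. Hence
\[
R:=R_{d+1}(X)=\sum_k\min\big\{|L_k|-l_k,\ \lfloor l_k/d\rfloor\big\}.
\]
For fixed $\rho\in(d,d+1)$, inequalities~\eqref{eq:sandwich} give $2^{\Omega(R)}\le n+Q_X(\rho)\le n^{O(R+1)}$. Groups of capacity less than $d$ do not contribute to $R$, however many there are.\hfill$\square$
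\end{example}

\begin{example}
Let $X^*$ be the cycle matroid of the complete graph on $v$ vertices. The leader must leave the graph connected, so [\SMI] is the submodular spanning tree problem. The uniform spanning tree shows that $N$ is $(v/2)$-strong. In Lemma~\ref{lem:layers} we have $\nu(U_t)\le\min\{v-1,\binom v2e^{-t}/\alpha\}$. Thus, for $1<\alpha\le v/2$,
\[
(v-1)\ln\frac v{2\alpha}\le\Lambda^u_X(\alpha)\le\Lambda_X(\alpha)\le(v-1)\Big(1+\ln\frac v{2\alpha}\Big).
\]
So $\Lambda_X(\alpha)/\alpha=O(\log v)$ exactly when $v/\alpha=O(\log v/\log\log v)$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the best ratio attainable with polynomially many queries is $\Theta(v\log\log v/\log v)$. The results of~\cite{GKTW} place the worst-case ratio on $v$-vertex graphs between $v^{1-o(1)}$ and $v$.\hfill$\square$
\end{example}

\subsection{Minor-closed classes of leader's matroids}

Let $\mathcal C$ be a class of matroids closed under minors and isomorphism. In terms of the game, the leader's matroid stays in $\mathcal C$ when an element is protected or blocked in advance. Define
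\[
d^*=\sup\big(\{1\}\cup\{d:R_d\text{ is unbounded on }\mathcal C\}\big).
\]
Let $X_{k,d}$ be the partition matroid with $k$ groups, each of size $d$ and capacity $d-1$. A finite value $d^*\ge2$ is always witnessed by these matroids. Direct sums of parallel pairs play a similar role in Ding's study of the number of bases~\cite{Ding}.

\begin{proposition}\label{prop:partition}
If $2\le d^*<\infty$, then $X_{k,d^*}\in\mathcal C$ for every $k$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:classes}
Let the leader's matroid range over $\mathcal C$, and fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[\textup{(\textit{i})}] If $d^*<\infty$, then \textup{[\SMI]} has a randomized polynomial-time $(d^*+\varepsilon)$-approximation.

\item[\textup{(\textit{ii})}] If $2\le d^*<\infty$, then ratio $d^*-\varepsilon$ requires $2^{\Omega(n)}$ queries, even for unit-weight matroid followers. Under the Unique Games Conjecture, this ratio is $NP$-hard for explicit PMI instances with unit weights and the leader's matroid in $\mathcal C$.

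\item[\textup{(\textit{iii})}] If $d^*=\infty$, then ratio $O(\sqrt{n/\log n})$ is attainable in randomized polynomial time. Ratio $o(\sqrt{n/\log n})$ is not attainable with polynomially many queries, even for unit-weight matroid followers.
\end{itemize}
\end{theorem}
\begin{proof}
(\textit{i}) The parameter $R_{d^*+1}$ is bounded on $\mathcal C$. For $\alpha=d^*+\varepsilon/2$, inequalities~\eqref{eq:sandwich} give $\Lambda_X(\alpha)=O(\log n)$. Apply Theorem~\ref{thm:upper} with accuracy $\varepsilon/(2\alpha)$.

(\textit{ii}) Let $d=d^*$. By Proposition~\ref{prop:partition}, the class contains $X=X_{k,d}$, which has $n=kd$ elements. Its ground set is $d$-strong and has nullity $k$. Hence $\Lambda^u_X(\alpha)\ge k\ln(d/\alpha)=\Omega(n)$ for $\alpha=d-\varepsilon/2$. Theorem~\ref{thm:lower} with accuracy $\varepsilon/(2\alpha)$ gives the query bound.

For the second claim we extend the reduction of~\cite{KP} to $d$-uniform hypergraphs. Take one element of unit weight for each incident vertex--edge pair. The leader's groups are indexed by edges and have capacity $d-1$. The follower's groups are indexed by vertices and have capacity $1$. The payoff is the number of vertices that have a surviving pair. These vertices form a vertex cover. Conversely, every vertex cover yields an attack with payoff at most its size: block all pairs whose vertex is outside the cover. Under the Unique Games Conjecture, vertex cover in $d$-uniform hypergraphs is $NP$-hard to approximate within $d-\varepsilon$~\cite{KR}.

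(\textit{iii}) For $\alpha=1+\sqrt{n/\ln n}$, Lemma~\ref{lem:layers} gives $\Lambda_X(\alpha)/\alpha\le\ln n$. Theorem~\ref{thm:upper} with accuracy $1$ then yields ratio $2\alpha$ in polynomial time.

For the lower bound, let $\sigma\ge3$ and $r\ge1$ be integers. Since $d^*=\infty$, the dual of some member of $\mathcal C$ has $\sigma$ disjoint bases and rank at least $r$. Contract part of one basis to reduce the rank to $r$. Then keep $\sigma$ disjoint bases and delete all other elements. The dual of the result is a matroid $X\in\mathcal C$ with $n=\sigma r$ and $\Lambda^u_X(\sigma/e)\ge r$. By Theorem~\ref{thm:lower} with accuracy $1/2$, ratio $\sigma/(2e)$ requires $q+1\ge\frac23e^{r/\sigma}$.

Fix $K\ge1$ and let $r=\lceil K\sigma\ln\sigma\rceil$. For large $\sigma$ we have $\sigma^2\le n\le\sigma^3$ and $n\le K\sigma^2\ln n$. So ratio $\sqrt{n/(K\ln n)}/(2e)$ requires $q+1\ge\frac23n^{K/3}$ for infinitely many $n$. As $K$ is arbitrary, the claim follows.
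\end{proof}

\section{Conclusion}\label{sec:conclusion}

When the follower is accessible only through a monotone submodular value oracle, the difficulty of interdiction under a matroid $X$ is governed by the single function $\Lambda_X$. For fixed non-integer ratios, it determines both the number of queries and the running time up to a polynomial, and one randomized greedy algorithm attains the bound on every matroid. Among constant ratios, superpolynomial jumps occur only at integers. On minor-closed classes, every finite threshold above $1$ is caused by partition matroids, the leaders studied in~\cite{KP}.

Three questions remain open. First, for a fixed non-integer ratio we determine $\ln(n+Q_X(\rho))$ only up to a constant factor, and the exact exponent is unknown. Second, for weighted matroid followers and an individual matroid $X$, our lower bound uses $\Lambda^u_X$ while our upper bound uses $\Lambda_X$. Third, we do not know whether the factor $\kappa$ in Theorem~\ref{thm:several} can be removed by another sampling rule.

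\begin{thebibliography}{99}
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \textit{Proc. FOCS}, 2010.

\bibitem{CWZ} L. Chen, X. Wu and G. Zhang. Approximation algorithms for interdiction problem with packing constraints. In \textit{Proc. ICALP}, 2022.

\bibitem{CZ} S. R. Chestnut and R. Zenklusen. Interdicting structured combinatorial optimization problems with $\{0,1\}$-objectives. \textit{Mathematics of Operations Research}, 42, 2017.

\bibitem{Ding} G. Ding. Bounding the number of bases of a matroid. \textit{Combinatorica}, 15, 1995.

\bibitem{EVW} A. Ene, J. Vondr\'ak and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In \textit{Proc. SODA}, 2013.

\bibitem{EK} B. C. Esmer and A. Kulik. Sampling with a black box: faster parameterized approximation algorithms for vertex deletion problems. arXiv:2407.12654, 2024.

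\bibitem{EKMNS} B. C. Esmer, A. Kulik, D. Marx, D. Neuen and R. Sharma. Optimally repurposing existing algorithms to obtain exponential-time approximations. In \textit{Proc. SODA}, 2024.

\bibitem{FLMS} M. Fischetti, I. Ljubi\'c, M. Monaci and M. Sinnl. Interdiction games and monotonicity, with application to knapsack problems. \textit{INFORMS Journal on Computing}, 31, 2019.

\bibitem{GKTW} G. Goel, C. Karande, P. Tripathi and L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In \textit{Proc. FOCS}, 2009.

\bibitem{GHIM} M. X. Goemans, N. J. A. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. In \textit{Proc. SODA}, 2009.

\bibitem{IN} S. Iwata and K. Nagano. Submodular function minimization under covering constraints. In \textit{Proc. FOCS}, 2009.

\bibitem{IJB} R. Iyer, S. Jegelka and J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. In \textit{Proc. NIPS}, 2013.

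\bibitem{JV} G. Joret and A. Vetta. Reducing the rank of a matroid. \textit{Discrete Mathematics and Theoretical Computer Science}, 17, 2015.

\bibitem{Kam} N. Kamiyama. A note on submodular function minimization with covering type linear constraints. \textit{Algorithmica}, 80, 2018.

\bibitem{KP} S. S. Ketkov and O. A. Prokopyev. On a class of interdiction problems with partition matroids: complexity and polynomial-time algorithms. \textit{INFORMS Journal on Computing}, doi:10.1287/ijoc.2024.0599.

\bibitem{KR} S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \textit{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{KY} C. Koufogiannakis and N. E. Young. Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. \textit{Algorithmica}, 66, 2013.

\bibitem{KS} A. Kulik and H. Shachnai. Analysis of two-variable recurrence relations with application to parameterized approximations. In \textit{Proc. FOCS}, 2020.

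\bibitem{Oxley} J. Oxley. \textit{Matroid Theory}, second edition. Oxford University Press, 2011.

\bibitem{Pitt} L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

\bibitem{Schrijver} A. Schrijver. \textit{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SF} Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \textit{SIAM Journal on Computing}, 40, 2011.

\bibitem{WF} N. Weninger and R. Fukasawa. Interdiction of minimum spanning trees and other matroid bases. arXiv:2407.14906, 2024.
\end{thebibliography}

\section*{Appendix}

\noindent\textbf{Proof of Proposition~\ref{prop:rounding}.}
For each of the $k$ matroids, F3 gives a random set $B_j$ that is a feasible surviving set for that matroid and satisfies $\Pr[J\subseteq B_j]\le\prod_{i\in J}p_i$.

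Suppose that $m\ge1$. For the budgets we use the standard combination of knapsack cover inequalities and independent rounding. Let $\lambda=4+2\ln m$ and $H=\{i:\lambda p_i\ge1\}$. Let $B'$ contain each $i$ independently with probability $\min\{1,\lambda p_i\}$, so that $H\subseteq B'$.

A budget constraint requires $a(S)\ge a(N)-b$ of the surviving set $S$. Put $\Delta=a(N)-b-a(H)$. If $\Delta\le0$, then $B'$ satisfies the constraint. Otherwise, let $\hat a_i=\min\{1,a_i/\Delta\}$. Every $S\in\cS$ has $\hat a(S\setminus H)\ge1$, and so $\sum_{i\notin H}\hat a_ip_i\ge1$. The set $B'$ satisfies the constraint whenever $Y=\hat a(B'\setminus H)\ge1$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
\[
\Pr[Y<1]\le e\,\E\,e^{-Y}\le e\prod_{i\notin H}\big(1-\lambda p_i\hat a_i/2\big)\le e^{1-\lambda/2}=\frac1{em}.
\]
Thus $B'$ satisfies all $m$ constraints with probability greater than $1/2$. Let $B_0$ be $B'$ conditioned on this event. Then $\Pr[J\subseteq B_0]\le\prod_{i\in J}(2\lambda p_i)$ for all $J$. If $m=0$, let $B_0=\emptyset$.

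Draw $B_0,\dots,B_k$ independently, and let $B$ be their union. Then $B\in\cS$. If $J\subseteq B$, each $i\in J$ can be assigned to a set $B_j$ that contains it. A union bound over all assignments gives $\Pr[J\subseteq B]\le\prod_{i\in J}(\kappa p_i)$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:partition}.}
Let $d=d^*$, and let $\mathcal D$ be the class of duals of members of $\mathcal C$. It is minor-closed, and its members with $d$ disjoint bases have unbounded rank. There is an integer $c\ge1$ such that no member of rank $c$ has $d+1$ disjoint bases. We must show that $\mathcal D$ contains $X_{k,d}^*$, the direct sum of $k$ parallel classes of size $d$.

\textit{Step 1: every $M\in\mathcal D$ of rank at least $c$ has a cocircuit with fewer than $(d+1)c$ elements.}
Contract $M$ to rank $c$. The contraction does not have $d+1$ disjoint bases. By F2, it has a set $W$ with $|W|<(d+1)c$ whose complement is not spanning. So $W$ contains a cocircuit of the contraction, which is also a cocircuit of $M$.

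\smallskip
Call a matroid \textit{$\ell$-layered} if its ground set is partitioned into sets $D_1,\dots,D_\ell$ of size $d$ such that $D_1\cup\dots\cup D_j$ is a flat of rank $j$ for each $0\le j\le\ell$.

\textit{Step 2: every $M\in\mathcal D$ with $d$ disjoint bases and rank $r\ge(d+1)c\ell$ has an $\ell$-layered minor.}
We use induction on $\ell$; the case $\ell=0$ is trivial. Let $B_1,\dots,B_d$ be disjoint bases, let $D$ be a cocircuit from Step~1, and let $H$ be the complementary hyperplane. Each basis meets $D$, so $|D|\ge d$.

Extend each $B_j\cap H$ to a basis of $H$ by adding $|B_j\cap D|-1$ elements. The set $C$ of all added elements has size at most $|D|-d$. The sets $(B_j\cap H)\setminus C$ are disjoint and spanning in $(M|H)/C$, whose rank is at least $r-|D|\ge(d+1)c(\ell-1)$. By induction, $M|H$ has an $(\ell-1)$-layered minor $M'$.

Every minor is a spanning restriction of a contraction, so $M'$ is a spanning restriction of $(M|H)/C'$ for some $C'\subseteq H$. Then $M/C'$ has rank $\ell$, and $H\setminus C'$ is a hyperplane of it. Choose any $D_\ell\subseteq D$ of size $d$. The restriction of $M/C'$ to the elements of $M'$ together with $D_\ell$ is $\ell$-layered.

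\textit{Step 3: separating the layers.}
Take an $\ell$-layered member of $\mathcal D$ with $\ell$ large, and write $D_j=\{x_j,y_{j,1},\dots,y_{j,d-1}\}$. The elements $x_j$ form a basis. The fundamental circuit of $y_{j,s}$ contains $x_j$ and no $x_i$ with $i>j$. Color a pair $i<j$ by the least $s$ such that $x_i$ lies in the fundamental circuit of $y_{j,s}$, and by $0$ if there is no such $s$.

By Ramsey's theorem, for large $\ell$ there is a set of $\max\{k,cd\}$ indices on which all pairs have the same color. For every other index $j$, contract $x_j$ and delete the rest of $D_j$. Contracting a basis element just removes it from every fundamental circuit. Renumber the remaining indices as $1,2,\dots$ in order.

If the common color is $0$, then each $y_{j,s}$ is now parallel to $x_j$, and $X_{k,d}^*$ is a restriction of the resulting matroid.

Suppose that the common color is $s\ge1$. Then the fundamental circuit of $y_{j,s}$ is $\{y_{j,s},x_1,\dots,x_j\}$. Contract all basis elements except $x'_t=x_{(t-1)d+1}$ for $t=1,\dots,c$, and let
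\[
G_t=\{x'_t\}\cup\{y_{j,s}:(t-1)d<j\le td\}.
\]
The resulting matroid has rank $c$. Each of the $d+1$ elements of $G_t$ is spanned by $x'_1,\dots,x'_t$ but not by $x'_1,\dots,x'_{t-1}$. Hence every transversal of $G_1,\dots,G_c$ is a basis. This gives $d+1$ disjoint bases, contrary to the choice of $c$.\hfill$\square$

\end{document}
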